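# On the Price of Few Iterations in the Zeroth-Order ADMM: an Oracle Complexity Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**

The zeroth-order ADMM of Gao, Jiang and Zhang spends two resources: iterations, which touch the constraint matrix, and function evaluations. We ask how far the second can be reduced while the first stays small. Consider minimizing $f(x)+g(y)$ subject to $x=By$, with $x\in\mathbf R^n$, $y\in\mathbf R^d$ and $d\le n$. Both functions are convex, $f$ is $L$-smooth, and the feasible $x$ form a set of diameter at most $D$. On this set $\|\nabla f\|\le M$, where $M\ge LD$, and the noise level is $\sigma$. For small $\epsilon/(LD^2)$, we show that the optimal number of evaluations for randomized methods is, up to logarithmic factors,

$$\frac{d\sigma^2D^2}{\epsilon^2}+\min\Big\{\frac{dM^2D^2}{\epsilon^2},\ n+\sqrt{\frac{nd\,LD^2}{\epsilon}}\Big\}.$$

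This holds for iteration budgets between the orders $\sqrt{LD^2/\epsilon}$ and $d/((1+\kappa)^2\log n)$, where $\kappa=dLD^2/(n\epsilon)$. With $d$ more iterations, $O(d\sqrt{LD^2/\epsilon})$ exact evaluations suffice. In general, therefore, the two resources cannot be optimized simultaneously.

**Keywords:** ADMM, zeroth-order method, lower complexity bound, oracle complexity separation.

**Mathematics Subject Classification:** 90C25, 90C56, 90C60, 68Q17

## 1 Introduction

We study the convex model

$$\begin{array}{ll}\min & f(x)+g(y)\\ \text{s.t.} & x-By=0,\quad y\in\mathcal Y,\end{array}\tag{1}$$

where $B\in\mathbf R^{n\times d}$, $d\le n$, the set $\mathcal Y$ is compact and convex, and $g$ is closed, convex and finite on $\mathcal Y$. One may think of $f$ as a black-box loss on $n$ outputs that are driven by $d$ parameters. Write $h(y)=f(By)+g(y)$, let $h^*$ be the optimal value, and let $(x^*,y^*)$ be a solution.

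Gao, Jiang and Zhang [7] classify two-block problems by the information available on each block. In their zeroth-order setting, the $y$-subproblem of the ADMM can be solved exactly (**MinE**), while $f$ is seen through noisy values (**ValE**). Their zeroth-order GADM takes $O(1/\epsilon)$ iterations and, to leading order,

$$O\big(n(M^2+\sigma^2)D^2/\epsilon^2\big)\tag{2}$$

values [7, Corollary 4.6]. This bound involves $n$, although the feasible set has dimension at most $d$. It also stays of order $\epsilon^{-2}$ when there is no noise. Both features disappear if one first reads all of $B$, but that takes $d$ matrix-vector products, and a first-order method is meant to stop long before. We determine how much of (2) is unavoidable for such a method.

**Definition 1.1** *An instance of (1) is* admissible *if the following hold.*

- *$f$ is convex and $\nabla f$ is $L$-Lipschitz on $\mathbf R^n$.*
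- *$B\mathcal Y$ has diameter at most $D$, and $\|\nabla f\|\le M$ on $B\mathcal Y$.*
- *The sample functions $F(\cdot,\xi)$ are continuously differentiable, and at every point $\mathsf EF=f$, $\mathsf E\nabla F=\nabla f$ and $\mathsf E\|\nabla F-\nabla f\|^2\le\sigma^2$.*

**Definition 1.2** *An* iteration *consists of one product with $B$, one product with $B^\top$, and one solution of a subproblem*

$$\min_{y\in\mathcal Y}\ g(y)+\frac\gamma2\|By-w\|^2+\frac12\|y-y'\|_H^2,\tag{3}$$

*for any $\gamma>0$, $H\succeq0$, $w$ and $y'$. An* evaluation *returns the real number $F(x,\xi)$ for any $x\in\mathbf R^n$, with $\xi$ new or used before. An* $(N,T)$-method *is a randomized algorithm that accesses the instance only through at most $N$ iterations and $T$ evaluations, interleaved in any way. All other computation is free.*

Problem (3) is the $y$-subproblem of the proximal ADMM, with the multiplier absorbed into $w$. As in [7], the error of an output $(x,y)$ is

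$$f(x)+g(y)-h^*+\rho\|x-By\|.$$

Here $\rho\ge M$ is fixed, and the error is $+\infty$ if $y\notin\mathcal Y$. Let $T(N,\epsilon)$ be the least $T$ for which some $(N,T)$-method has expected error at most $\epsilon$ on every admissible instance.

Throughout, $c$ and $C$ denote small and large positive absolute constants. We assume

$$N\ge1,\qquad LD\le M,\qquad 0<\epsilon\le cLD^2,\qquad\text{and put}\quad \kappa=\frac{dLD^2}{n\epsilon}.\tag{4}$$

**Theorem 1.3** *Assume (4) and*

$$C\sqrt{LD^2/\epsilon}\ \le\ N\ \le\ \frac{c\,d}{(1+\kappa)^2\log n}.\tag{5}$$

*Then $c\,\Phi/\log^4n\le T(N,\epsilon)\le C\,\Phi\log\log(16n/d)$, where*

$$\Phi=\frac{d\sigma^2D^2}{\epsilon^2}+\min\Big\{\frac{dM^2D^2}{\epsilon^2},\ n+\sqrt{\frac{nd\,LD^2}{\epsilon}}\Big\}.$$

Thus, in the range (5), the factor $n$ in (2) can be replaced by $d$. The term $M^2/\epsilon^2$ is unavoidable even for exact values, until the budget reaches about $n$ evaluations. Beyond that point the dimension factor is the geometric mean $\sqrt{nd}$. Table 1 gives an example.

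| | Iterations | Evaluations |
|---|---|---|
| Bound (2) for the zeroth-order GADM | $O(t^6)$ | $O(t^{27})$ |
| Acceleration with full finite-difference gradients | $O(t^3)$ | $O(t^{18})$ |
| Best possible (Theorem 1.3) | from $Ct^3$ to $ct^7/\log t$ | $\tilde\Theta(t^{16})$ |
| Reading $B$ first (Corollary 4.3) | $O(t^{11})$ | $O(t^{14})$ |

Table 1: The case $L=M=D=1$, $\sigma=0$, $\epsilon=t^{-6}$, $d=t^{11}$, $n=t^{15}$.

Earlier lower bounds treat the two resources one at a time. Duchi et al. [6] obtained the noise term. For exact values, Kerger [11] and Zhang et al. [18] treat nonsmooth convex functions, and Dorn et al. [5] treat smooth ones. In these works the feasible set is known. For (1) with $B$ known and $\sigma=0$, no lower bound can exceed $O(d\sqrt{LD^2/\epsilon})$, by Corollary 4.3. Our main lower bound, Theorem 3.1, is larger by $\sqrt{n/d}$, up to logarithms. Ouyang and Xu [14] bound the number of matrix-vector products for first-order methods.

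Sliding methods [12, 10, 1] show in many settings that each oracle need only be called at its own rate. Our bounds show that this separation fails for the **ValE**/**MinE** pair.

The upper bound is close to known work. Hanzely, Kovalev and Richtárik [9] showed that accelerated variance-reduced coordinate descent becomes faster when the proximal step confines the iterates to a subspace. They obtained the corresponding square-root speedup for strongly convex problems with exact partial derivatives. We adapt this to the oracle of [7]. Our main contribution is to show that this speedup is essentially the largest possible.

Section 2 proves a lower bound from linear objectives, and Section 3 proves the $\sqrt{nd}$ bound. Section 4 gives the matching method. Technical proofs are collected in Section 5.

## 2 The Lower Bound for Linear Objectives

### 2.1 Preliminaries and Notations

We write $P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. Unused coordinates of an instance are padded with zeros.

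By convexity and $\rho\ge M$, the error of $(x,y)$ with $y\in\mathcal Y$ is at least $h(y)-h^*\ge0$. To defeat a method, it therefore suffices to construct a random instance such that, with probability above $1/2$, the instance is admissible and the error exceeds $2\epsilon$.

We use three standard facts.

**(F1)** An $a\times b$ standard Gaussian matrix with $a\ge b$ has norm at most $3\sqrt a$, except with probability $e^{-a/2}$ [4].

**(F2)** Let $\zeta\in\mathbf R^q$ be standard Gaussian, or uniform on the sphere of radius $\sqrt q$. If $\Pi$ is an orthogonal projector of rank at most $a$, then $\mathsf E\exp(\|\Pi\zeta\|^2/4)\le2^{a/2}$. (The spherical case follows from the Gaussian case by Jensen's inequality.) Hence $\|\Pi\zeta\|^2\le8a$, except with probability $e^{-a}$.

**(F3)** The coordinates of a standard Gaussian vector along adaptively chosen orthonormal directions are independent standard normals.

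Let $U\in\mathbf R^{p\times r}$ be a uniformly random matrix with orthonormal columns. We answer products with $U$ and $U^\top$ by an *extended oracle*, which reveals slightly more than is asked. It maintains subspaces $\mathcal S\subset\mathbf R^r$ and $\mathcal Z\subset\mathbf R^p$, both initially zero. Put $\mathcal E=\mathcal Z+U\mathcal S$.

- Asked for $Uy$ with $y\notin\mathcal S$, it takes the normalized component $s$ of $y$ orthogonal to $\mathcal S$. It reveals $Us$ and adds $s$ to $\mathcal S$.
- Asked for $U^\top x$ with $x\notin\mathcal E$, it takes the normalized component $z$ of $x$ orthogonal to $\mathcal E$. It reveals $U^\top z=\alpha s$, where $\alpha\ge 0$ and $\|s\|=1$, and also $Us$. It adds $z$ to $\mathcal Z$ and $s$ to $\mathcal S$.

At all times $U$ is known on $\mathcal S$ and $U^\top$ is known on $\mathcal E$, so every requested product is determined. Products with $U$ leave $\mathcal Z$ unchanged.

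The next lemma says that $\mathcal S$ can capture $U^\top w$ only to the extent that $\mathcal Z$ captures $w$. Its proof, in Section 5.1, uses rotation invariance in the manner of [3].

**Lemma 2.1** *Let $K<r\le p/4$ and fix $w\in\mathbf R^p$. Suppose that an adaptive procedure, which may know $w$, calls the extended oracle at most $K$ times. Except with probability $(K+1)e^{-K}$, the final subspaces satisfy*

$$\|P_{\mathcal S}U^\top w\|\le4\sqrt{r/p}\,\|P_{\mathcal Z}w\|+4\sqrt{K/p}\,\|w\|.\tag{6}$$

### 2.2 The Complexity Bound

**Theorem 2.2** *Assume (4) and $N\le cd$. Then*

$$T(N,\epsilon)\ge c\Big(\frac{d\sigma^2D^2}{\epsilon^2}+\min\Big\{\frac{dM^2D^2}{\epsilon^2},\,n\Big\}\Big).$$

*Proof.* It suffices to prove each term separately. Let $c_1=10^{-5}$. Since $1\le N\le cd$, we may take $d$ to be large.

For the second term, put $r=\lfloor d/4\rfloor$ and $p=\lfloor\min\{n,c_1dM^2D^2/\epsilon^2\}\rfloor$, so that $p\ge d$. Let $B=U$ and $g=0$, and let $\mathcal Y$ be the ball of radius $D/2$ in $\mathbf R^r$. Take the noiseless objective $f(x)=-\frac M2w^\top x$, with $w\sim\mathcal N(0,I_p/p)$ independent of $U$.

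Since $U^\top U=I$, one product with $U^\top$ solves (3). We append one product with $U$, so that the output $y$ lies in $\mathcal S$. The total number of products is at most $3N+1\le K:=\lfloor c_1r\rfloor$.

Suppose $T\le c_1p$. Given $U$ and the random seed, $\mathcal Z$ is determined by $T$ linear measurements of $w$. Measuring $w$ further along $\mathcal Z$ and using (F3), we get $\mathsf E\|P_{\mathcal Z}w\|^2\le(T+K)/p\le2c_1$. By Markov's inequality, (6) and concentration of $\chi^2$ variables, with probability at least $0.9$,

$$\|w\|\le2,\qquad\|U^\top w\|\ge\tfrac12\sqrt{r/p},\qquad\|P_{\mathcal S}U^\top w\|\le\tfrac14\sqrt{r/p}.$$

The instance is then admissible, and the error is at least $\frac{MD}{16}\sqrt{r/p}>2\epsilon$.

The first term is essentially that of [6]. We include a proof because samples may be reused. Let $B=I_d$ and $g=0$, and let $\mathcal Y$ be the ball of radius $D/2$. With $s=20\epsilon/D$, put

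$$F(x,\xi)=-(a+\xi)^\top x,\qquad a\sim\mathcal N(0,s^2I_d/d),\qquad\xi\sim\mathcal N(0,\sigma^2I_d/d).$$

Orthonormalize the queries made on each sample. Every informative evaluation then returns $a^\top e$ plus fresh $\mathcal N(0,\sigma^2/d)$ noise, for a unit vector $e$. The posterior covariance of $a$ is

$$\Big(\frac d{s^2}I+\frac d{\sigma^2}\sum ee^\top\Big)^{-1}\succeq\frac{s^2}dI-\frac{s^4}{d\sigma^2}\sum ee^\top.$$

If $T\le c_1d\sigma^2/s^2$, the posterior mean therefore has expected squared norm at most $c_1s^2$. An output $y\in\mathcal Y$ then satisfies $\mathsf E(a^\top y)^2\le(c_1+1/d)s^2D^2/4$. With probability at least $0.9$ we have $a^\top y\le sD/8$ and $s/2\le\|a\|\le2s\le M$. The error is then at least $sD/8>2\epsilon$. □

## 3 The Lower Bound for Quadratic Objectives

A linear function is determined by $n$ exact values. To go beyond $n$, we force the method to pay almost $n$ evaluations many times in succession.

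**Theorem 3.1** *Assume (4), $\kappa\ge1$ and $\kappa^2(N+\sqrt\kappa\log n)\le cd$. Then*

$$T(N,\epsilon)\ge\frac{c}{\log n\,\log^{5/2}(2+\kappa)}\sqrt{\frac{nd\,LD^2}{\epsilon}}.$$

*The bound already holds for exact values, convex quadratic $f$, and $g=0$.*

The set $\mathcal Y$ will carry a chain of $k$ inequalities with hidden random normals and a small slack, a device from [13, 17]. Such a chain is not enough by itself. A weak correlation with a hidden vector already exposes the next inequality, and a weak correlation costs far fewer than $n$ values.

We therefore pass each hidden vector through about $\log k$ random layers. With a limited number of evaluations, the attainable correlation shrinks by a constant factor in each layer. At the last layer it is below the slack.

### 3.1 The Hard Instance

Fix an integer $k\ge2$ such that

$$d\ge C_0k^4(N+k\log n),\tag{7}$$

where $C_0$ is a sufficiently large absolute constant. Set $\vartheta=10^{-8}$ and

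$$\ell=\lceil\log_{81}k\rceil,\quad p=\Big\lfloor\frac n{2\ell}\Big\rfloor,\quad r=\Big\lfloor\frac{\vartheta^3d}\ell\Big\rfloor,\quad T_0=\Big\lfloor\frac{\vartheta^3p}{\log n}\Big\rfloor,\quad\delta=\frac1{2k},\quad R=70\ell\sqrt k.$$

Let $[\cdot]$ round each coordinate to the nearest point of $n^{-10}\mathbf Z\cap[-n^3,n^3]$. We call these points *symbols*. There are at most $n^{14}$ of them.

Draw the following objects independently:

- uniformly random $U_1,\dots,U_\ell\in\mathbf R^{p\times r}$ with orthonormal columns;
- $\Gamma_1,\dots,\Gamma_\ell\in\mathbf R^{p\times r}$ and $v^1,\dots,v^k\in\mathbf R^r$, with independent $\mathcal N(0,1/r)$ entries;
- a standard Gaussian matrix $\Xi\in\mathbf R^{n\times n}$.

The variables are $y=(y_0,\dots,y_\ell)$ and $x=(x'_0,\dots,x'_\ell,x_1,\dots,x_\ell)$, with $y_j,x_j'\in\mathbf R^r$ and $x_j\in\mathbf R^p$. Define $g=0$ and

$$By=(y_0,\dots,y_\ell,U_1y_1,\dots,U_\ell y_\ell),$$

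$$f_0(x)=\sum_{j=1}^\ell\|x'_{j-1}-\Gamma_j^\top x_j\|^2=:x^\top Qx,\qquad f(x)=f_0(x)+n^{-5}\big(x^\top\Xi x+3\sqrt n\|x\|^2\big),$$

with $Q$ symmetric. The matrix $\Xi$ is part of the instance, and evaluations are exact.

The matrices $W_j=U_j^\top\Gamma_j$ are independent and have independent $\mathcal N(0,1/r)$ entries. For each $i$, define an exact and a rounded sequence by

$$u^i_0=t^i_0=v^i,\qquad u^i_j=W_ju^i_{j-1},\qquad t^i_j=U_j^\top[\Gamma_jt^i_{j-1}].$$

Put $\bar u_j=\sum_iu^i_j$. Finally, let $\mathcal Y=\mathcal Y_k$, where

$$\mathcal Y_i=\big\{y:\ \|y\|\le R,\ \ \langle v^1,y_0\rangle\ge1,\ \ \langle v^{a+1},y_0\rangle\ge\langle t^a_\ell,y_\ell\rangle-\delta\ \text{ for }1\le a<i\big\}.$$

**Proposition 3.2** *There is an event $\mathcal G$, independent of $\Xi$ and of probability at least $0.9$, on which the following hold.*

*(a) For all $i,j$: $\|\Gamma_j\|\le3\sqrt{p/r}$, $\|W_j\|\le3$, $\|u^i_j\|\le2$ and $R\|t^i_\ell-u^i_\ell\|\le\delta/4$.*

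*(b) Some $y^\circ\in\mathcal Y$ has $f_0(By^\circ)=0$.*

*(c) Every $y\in\mathcal Y$ with $\langle u^k_\ell,y_\ell\rangle\le\delta/4$ has $f_0(By)\ge1/(900\ell k)$.*

The proof is in Section 5.2.

### 3.2 The Simulated Run

Fix an $(N,kT_0)$-method. We may assume that it makes exactly $kT_0$ evaluations. Cut its run into $k$ *stages* of $T_0$ evaluations each, the last of which extends to the output. The *simulated run* answers the method as follows.

**Evaluations.** Orthonormalize the matrices $xx^\top$ of the successive query points in the Frobenius inner product. An evaluation either is determined by earlier ones, or produces a new unit matrix $X$. By (F3), in the latter case the true answer is equivalent to $\langle X,Q\rangle+n^{-5}\zeta$ with a fresh $\zeta\sim\mathcal N(0,1)$. The simulated run instead uses

$$[\langle X,Q\rangle]+n^{-5}\zeta.\tag{8}$$

We include the variables $\zeta$ in the method's seed. Each evaluation then conveys one symbol about $\Gamma=(\Gamma_1,\dots,\Gamma_\ell)$, with a dummy symbol if it is redundant.

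**Products.** Each $U_j$ has its own extended oracle, with subspaces $\mathcal S_j$ and $\mathcal Z_j$.

**Subproblems.** At the start of stage $i$ we reveal $v^i$. During stage $i$, problem (3) is solved over $\mathcal Y_i$, and the reply is $0$ if this set is empty. Since $B^\top B$ is known, this takes one product with each $U_j^\top$.

**Between stages.** After stage $i<k$ we compute and reveal $t^i_1,\dots,t^i_\ell$. This takes $\ell p$ symbols and one product with each $U_j^\top$.

Altogether each $U_j$ is used at most $3N+k$ times. Call $y$ *visible by stage $i$* if it is a reply to (3) in stages $1,\dots,i$, or if $i=k$ and $y$ is the output.

**Proposition 3.3** *Outside an event of probability at most $0.01$, on $\mathcal G$ every $y$ visible by stage $i$ with $\|y\|\le R$ satisfies*

$$|\langle u^i_\ell,y_\ell\rangle|\le\delta/4,\qquad|\langle v^a,y_0\rangle|\le\delta/2\quad(a>i),\tag{9}$$

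*simultaneously for $i=1,\dots,k$.*

This is the central estimate. We prove it in Section 5.3 and first deduce the theorem.

**Proof of Theorem 3.1**

*Proof.* Suppose that $\mathcal G$ and (9) hold, and let $y$ be a reply in stage $i$. For $i\le a<k$, it is also visible by stage $a$. Hence

$$\langle v^{a+1},y_0\rangle\ge-\delta/2\ge\langle t^a_\ell,y_\ell\rangle-\delta.$$

Thus $y\in\mathcal Y\subset\mathcal Y_i$, and $y$ is the unique solution of (3) over $\mathcal Y$. The simulated run therefore coincides with the run that uses the true subproblems and the answers (8). By (9) and Proposition 3.2(c), its output satisfies

$$y\notin\mathcal Y\quad\text{or}\quad f_0(By)\ge1/(900\ell k).\tag{10}$$

On $\mathcal G$ we have $\|Q\|\le1+9p/r$, so $\|Q\|_F\le n^3$ and the rounding error in (8) is at most $n^{-10}$. Given all the data other than $\Xi$, each answer (8) is then within total variation distance $n^{-5}$ of the true answer. There are at most $n^2$ answers. Hence, with probability above $0.8$, the event $\mathcal G$ holds, the true run satisfies (10), and $\|\Xi\|\le3\sqrt n$.

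In that case $f$ is convex and $0\le f(x)-f_0(x)\le6n^{-4.5}\|x\|^2$. Comparing with $y^\circ$ shows that the output is infeasible or has $h(y)-h^*\ge1/(1000\ell k)$. Moreover, $\nabla f$ is $L_0$-Lipschitz with $L_0=21p/r$, and $B\mathcal Y$ lies in the origin-centered ball of diameter $D_0=3R$.

Replace $f(x)$ by $\frac{LD^2}{L_0D_0^2}f(D_0x/D)$ and $\mathcal Y$ by $(D/D_0)\mathcal Y$. Since $\nabla f(0)=0$ and $LD\le M$, the new instance is admissible. We have shown that, under (7), every $(N,kT_0)$-method has expected error at least

$$\frac{c_2\,dLD^2}{nk^2\log^3k}=\frac{c_2\,\kappa\,\epsilon}{k^2\log^3k}\tag{11}$$

on some admissible instance, for an absolute constant $c_2\in(0,1)$.

Take $k=\lfloor\frac12\sqrt{c_2\kappa}/\log^{3/2}(2+\kappa)\rfloor$. If $k\ge2$, then (7) follows from the hypothesis, and (11) exceeds $\epsilon$. Thus $T(N,\epsilon)>kT_0\ge ckn/(\ell\log n)$. This is the claim, because $n\sqrt\kappa=\sqrt{ndLD^2/\epsilon}$.

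If $k<2$, then $\kappa\le C$. Since $dM^2D^2/\epsilon^2\ge\kappa n\ge n$, Theorem 2.2 gives the claim. □

In all our hard instances, $\|B\|\le\sqrt2$, the sample functions are smooth, and $B\mathcal Y$ lies in a known ball of diameter $D$ on which $\|\nabla f\|\le M$. Taking this ball as the set $\mathcal X$ of [7] shows that the lower bounds apply to the general two-block model studied there.

## 4 The Matching Zeroth-Order Method

We use the momentum scheme of Katyusha [2] together with the subspace observation of [9]. Fix a smoothing radius $\mu>0$. For a point $w$ and a control vector $q\in\mathbf R^n$, let $G(w,q)$ be the average of $b$ independent copies of

$$q+\Delta(v)v,\qquad\Delta(v)=\frac{F(w+\mu v,\xi)-F(w-\mu v,\xi)}{2\mu}-q^\top v,\qquad v\sim\mathcal N(0,I_n).$$

**One iteration with parameters $(\tau,\theta,b)$**

> Given $y,z,\tilde y\in\mathcal Y$ and $q$:
>
> $w=B\big((1-\tau-\theta)y+\tau z+\theta\tilde y\big)$;
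>
> $z^+\in\arg\min_{u\in\mathcal Y}\ g(u)+\langle G(w,q),Bu\rangle+L\tau\|B(u-z)\|^2$;
>
> $y^+=(1-\tau-\theta)y+\tau z^++\theta\tilde y$.

The second line is an instance of (3). Only $Bz^+$ requires a product, since the other images under $B$ follow by linearity.

### 4.1 Convergence Rate Analysis

**Theorem 4.1** *Assume (4) and $N\ge C\sqrt{LD^2/\epsilon}$. Then*

$$T(N,\epsilon)\le C\Big(\frac{d\sigma^2D^2}{\epsilon^2}+\min\Big\{\frac{dM^2D^2}{\epsilon^2},\ n\log\log\frac{16n}d+\sqrt{\frac{nd\,LD^2}\epsilon}\Big\}\Big).$$

Let $P$ be the projector onto the range of $B$. It is used only in the analysis. Put $\nu=L\mu\sqrt n$, $e(y)=h(y)-h^*$ and $\eta=G(w,q)-\nabla f(w)$. The following estimates are proved in Section 5.4.

**Proposition 4.2** *(a) Given $w$ and $q$, we have $\|\mathsf E\eta\|\le\nu$ and*

$$\mathsf E\|P\eta\|^2\le\nu^2+\frac{12d}b\big(\sigma^2+\nu^2+\|\nabla f(w)-q\|^2\big).$$

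*(b) For any $x$, a vector $q(x)$ with $\mathsf E\|q(x)-\nabla f(x)\|^2\le\sigma^2+\nu^2$ can be computed from $2n$ evaluations.*

*(c) If $\tau>0$, $\theta\ge0$ and $\tau+\theta\le1$, then*

$$e(y^+)+L\tau^2\|Bz^+-x^*\|^2\le(1-\tau-\theta)e(y)+\theta e(\tilde y)+L\tau^2\|Bz-x^*\|^2+\chi,\tag{12}$$

*where*

$$\chi=\tau\langle\eta,x^*-Bz\rangle+\frac{\|P\eta\|^2-\tau\|\nabla f(w)-\nabla f(x^*)\|^2-\theta\|\nabla f(w)-\nabla f(B\tilde y)\|^2}{2L}.$$

**Proof of Theorem 4.1**

*Proof.* Choose $\mu$ so that $\nu=c\epsilon/D$. Run phases $j=0,1,\dots$ with $\tau=2^{-j}$ and target $\epsilon_j=2LD^24^{-j}$, and stop after the first phase with $\epsilon_j\le\epsilon$. Each phase starts with $y=z=\tilde y$ equal to the previous output. The initial point is any reply to (3). There are two types of phase.

*Type I.* Here $\theta=0$, and $q$ is fixed with $\mathsf E\|q-\nabla f(x^*)\|^2\le V$. We take

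$$b=\Big\lceil\frac{Cd}\tau\Big(1+\frac{\sigma^2+V}{L\epsilon_j}\Big)\Big\rceil.$$

*Type II.* Let $I$ be the least positive integer with $4^I\ge n/d$. This type is used only for $j>I$, with $\theta=2^{-I}$. The iterations are grouped into epochs of length $1/\theta$. Each epoch begins by computing $q=q(B\tilde y)$. It ends by replacing $\tilde y$ with the average of the input points $y$ of its iterations. We take

$$b=\Big\lceil Cd\Big(\frac1\theta+\frac{\sigma^2}{L\tau\epsilon_j}\Big)\Big\rceil.$$

In Proposition 4.2(a), split $\nabla f(w)-q$ at $\nabla f(x^*)$ for Type I, and at $\nabla f(B\tilde y)$ for Type II. The part that depends on $w$ is absorbed by a negative term of $\chi$. The choices of $b$ and $\nu$ then give $\mathsf E\chi\le\tau\epsilon_j/2$ for both types.

Phase $0$ is a single Type I iteration with output $y^+$. By (12), its expected gap is at most $LD^2+\epsilon_0/2=\epsilon_0$.

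A phase $j\ge1$ has $32/\tau$ iterations and outputs the average $\bar y$ of their input points. Sum (12) over the phase. In each epoch after the first, convexity bounds the sum of the terms $\theta e(\tilde y)$ by the sum of the terms $\theta e(y)$ of the preceding epoch. Hence, by induction,

$$\mathsf Ee(\bar y)\le\frac{2\epsilon_{j-1}+L\tau^2D^2}{32}+\frac{\epsilon_j}2\le\epsilon_j.$$

The method returns $(B\bar y,\bar y)$ after $O(\sqrt{LD^2/\epsilon})$ iterations.

It remains to count evaluations. Apart from $O(d\sigma^2D^2/\epsilon_j^2)$, phase $j$ uses

$$O\big(d4^j+dVD^2/\epsilon_j^2\big)\quad\text{(Type I)},\qquad O\big(2^j\sqrt{nd}\big)\quad\text{(Type II)}.\tag{13}$$

Using Type I throughout, with $q=0$ and $V=M^2$, gives the first entry of the minimum.

For the second entry, use Type II for $j>I$. These phases cost $O(\sqrt{ndLD^2/\epsilon})$ in (13). For $j\le I$ use Type I, with a warm-up in the spirit of [16]. Phase $0$ uses $q(\cdot)$ at the initial point, so $V=O(\sigma^2+L^2D^2)$.

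Set $i_0=0$ and $i_{s+1}=\lceil(i_s+I)/2\rceil$. The phases $i_s<j\le i_{s+1}$ use $q(B\bar y)$, where $\bar y$ is the output of phase $i_s$. Smoothness and the optimality of $y^*$ give $\|\nabla f(By)-\nabla f(x^*)\|^2\le2Le(y)$, so $V=O(\sigma^2+L\epsilon_{i_s})$. Apart from the $\sigma$ term, such a phase costs $O(d4^{2j-i_s})$. Since $2j-i_s\le I+1$, the whole group costs $O(n)$, including the computation of $q$. There are $O(1+\log I)$ groups, which completes the count. □

**Corollary 4.3** *Assume (4) and $N\ge d+C\sqrt{LD^2/\epsilon}$. Then*

$$T(N,\epsilon)\le C\big(d\sigma^2D^2/\epsilon^2+d\sqrt{LD^2/\epsilon}\big).$$

*Proof.* Read $B$ with $d$ products. Restrict $f$ to a $d$-dimensional subspace containing the range of $B$, and apply Theorem 4.1 with $n=d$. □

**Proof of Theorem 1.3**

*Proof.* The upper bound is Theorem 4.1. For $\kappa<1$, the lower bound is Theorem 2.2. For $\kappa\ge1$, condition (5) gives $\sqrt\kappa\le N$ and $\kappa\le n$, so Theorem 3.1 applies. Combining it with the noise term of Theorem 2.2 gives the lower bound. □

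Three questions remain open. We have not determined the exact logarithmic factors. For large $\kappa$, our bounds do not match when $N$ lies between the upper end of (5) and $d$. Finally, the upper bound concerns the constraint $x=By$, and we do not claim it for a general constraint $Ax+By=b$.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

*Proof.* At all times $U^\top\mathcal E\subset\mathcal S$. By rotation invariance and induction, given everything revealed, the restriction of $U$ to $\mathcal S^\perp$ is a uniformly random isometry into $\mathcal E^\perp$.

The vectors $s_t$ added to $\mathcal S$ are orthonormal, and so are the vectors $z_t$ added to $\mathcal Z$. For a product with $U$, put $\alpha_t=0$ and $z_t=0$. In both cases

$$Us_t=\alpha_tz_t+\sqrt{1-\alpha_t^2}\,z'_t,$$

where $z_t'$ is conditionally uniform on the unit sphere of the orthogonal complement of $\mathcal E$ and $z_t$. This complement has dimension at least $p-2K\ge p/2$. Taking inner products with $w$ gives

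$$\|P_{\mathcal S}U^\top w\|\le(\max_t\alpha_t)\|P_{\mathcal Z}w\|+\Big(\sum_t\langle w,z_t'\rangle^2\Big)^{1/2}.$$

A nonzero $\alpha_t$ is the length of the projection of a unit vector of $\mathcal E^\perp$ onto a uniformly random subspace of dimension at most $r$. By (F2), $\alpha_t^2\le16r/p$, except with probability $e^{-r}\le e^{-K}$.

Applying (F2) conditionally at each step gives

$$\mathsf E\exp\Big(\frac p{8\|w\|^2}\sum_t\langle w,z'_t\rangle^2\Big)\le2^{K/2}.$$

So the sum is at most $16K\|w\|^2/p$, except with probability $e^{-K}$. □

### 5.2 Proof of Proposition 3.2

*Proof.* By (7), $r/(k^4\ell)$ is as large as we wish. The bounds on $\|\Gamma_j\|$ and $\|W_j\|$ follow from (F1).

For a fixed unit vector $a\in\mathbf R^k$, the variable $\|\sum_ia_iu^i_j\|^2$ is distributed as a product of $j+1$ independent copies of $\chi^2_r/r$. It has mean $1$ and variance $(1+2/r)^{j+1}-1\le8\ell/r$. By polarization, $\langle u^i_\ell,\bar u_\ell\rangle$ has mean $1$ and variance at most $8k\ell/r$. Chebyshev's inequality and a union bound show that, except with probability $O(k^4\ell/r)$,

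$$\|u_j^i\|\le2,\qquad\|\bar u_j\|^2\le100k,\qquad|\langle u^i_\ell,\bar u_\ell\rangle-1|\le\delta/8\qquad\text{for all }i,j.\tag{14}$$

By induction on $j$, the coordinates of $\Gamma_jt^i_{j-1}$ lie in $[-n^3,n^3]$, and

$$\|t^i_j-u^i_j\|\le3\|t^i_{j-1}-u^i_{j-1}\|+n^{-9}.$$

Thus $\|t^i_\ell-u^i_\ell\|\le3^\ell n^{-9}\le\delta/(4R)$, which proves (a).

Define $y^\circ_\ell=2\bar u_\ell$ and $y^\circ_{j-1}=W_j^\top y^\circ_j$. Then $f_0(By^\circ)=0$. Also $\langle v^i,y_0^\circ\rangle=\langle u^i_\ell,y^\circ_\ell\rangle$ lies within $\delta/4$ of $2$, so $y^\circ$ satisfies all the linear inequalities of $\mathcal Y$.

To bound its norm, put $\Psi=W_\ell\cdots W_{j+1}$, so that $y_j^\circ=2\Psi^\top\Psi\bar u_j$. The vector $\bar u_j$ is independent of $\Psi$ and has second moment matrix $(k/r)I$. For fixed $S\succeq0$ and $W$ distributed as $W_1$,

$$\mathsf E\operatorname{tr}\big((W^\top SW)^2\big)=\Big(1+\frac1r\Big)\operatorname{tr}(S^2)+\frac{(\operatorname{tr}S)^2}r,\qquad\mathsf E(\operatorname{tr}W^\top SW)^2\le\Big(1+\frac2r\Big)(\operatorname{tr}S)^2.$$

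Iterating from $S=I$ gives $\mathsf E\operatorname{tr}((\Psi^\top\Psi)^2)\le6\ell r$. Hence $\mathsf E\|y^\circ\|^2\le48k\ell^2$, and $\|y^\circ\|\le R$ with probability at least $0.99$. Let $\mathcal G$ be the intersection of all the events above. Then (b) holds on $\mathcal G$.

For $y$ as in (c), adding the inequalities of $\mathcal Y$ and using (a) gives

$$\frac13\le1-\frac{5k\delta}4\le\langle\bar u_0,y_0\rangle-\langle\bar u_\ell,y_\ell\rangle=\sum_{j=1}^\ell\langle\bar u_{j-1},\,y_{j-1}-W_j^\top y_j\rangle.$$

By (14) and the Cauchy–Schwarz inequality, the right side is at most $\sqrt{100\ell k\,f_0(By)}$. This proves (c). □

### 5.3 Proof of Proposition 3.3

The earlier stages reveal much more about $\Gamma$ than the current one. We first show that this old information can be confined to a few directions. The lemma is a Gaussian analogue of the density-restoring partition of [8]. Let $\pi$ denote the law of $\Gamma$.

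**Lemma 5.1** *Let $\pi(\mathcal A)\ge e^{-\beta-p}$ and $m=4(\beta+2p)/(\vartheta^2p)$. All but a fraction $e^{-p}$ of $\mathcal A$ can be partitioned into finitely many cells with the following property. Each cell $\mathcal C$ has subspaces $\mathcal O_1,\dots,\mathcal O_\ell\subset\mathbf R^r$ of dimension at most $m$ such that*

$$\pi\big(z^\top\Gamma_js>\vartheta\sqrt{p/r}\ \big|\ \mathcal C\big)\le e^{-\vartheta^2p/4}\tag{15}$$

*for all $j$ and all unit vectors $z\in\mathbf R^p$ and $s\perp\mathcal O_j$.*

*Proof.* Suppose that the part $\mathcal A'$ not yet assigned has measure at least $e^{-p}\pi(\mathcal A)$. Start with $\mathcal C=\mathcal A'$ and all $\mathcal O_j=0$. While some $(j,z,s)$ violates (15), intersect $\mathcal C$ with the event in (15) and add $s$ to $\mathcal O_j$.

The variables $\sqrt r\,z^\top\Gamma_js$ selected in this way are independent standard normals under $\pi$. After $a$ steps, therefore,

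$$e^{-\beta-2p}e^{-a\vartheta^2p/4}\le\pi(\mathcal C)\le e^{-a\vartheta^2p/2}.$$

So the loop stops with $a\le m$. Remove the cell $\mathcal C$ and repeat. The measures of the cells are bounded below, so there are finitely many. □

Violation of (15) is an open condition on $(z,s)$. We may thus take $z$, and $s$ before projection and normalization, from fixed countable dense lists, always choosing the first violating triple. The partition is then a measurable function of any parameters on which $\mathcal A$ depends. Where no cell is defined, put $\mathcal O_j=0$.

**Proof of Proposition 3.3**

*Proof.* Call a probability *negligible* if it is at most $n^{-5}$. We shall discard $O(n^2)$ events of negligible probability.

For $a>i$, the vector $v^a$ is independent of everything visible by stage $i$. For each reply, the second inequality in (9) fails with probability at most $2\exp(-r\delta^2/(8R^2))$. This is negligible by (7).

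For the first inequality, fix $i$ and write $u_j=u^i_j$. Below, $\mathcal Z_j$ denotes the subspace at the end of stage $i$, before the vectors $t^i_j$ are computed.

*Step 1: the earlier stages.* Let $\mathcal H$ be the history just before $v^i$ is revealed. It consists of the seed, $v^1,\dots,v^{i-1}$, the symbols, and the vectors revealed by the extended oracles. It contains at most $2k\ell p$ symbols. So there are at most $e^\beta$ possible symbol strings, where $\beta=28k\ell p\log n$.

Each symbol is a function of $\Gamma$ and the preceding history. Let $\mathcal A(\mathcal H)$ be the set of $\Gamma$ consistent with all the symbols of $\mathcal H$. Fix the seed, all $U_j$ and all $v^a$. The history is then determined by its symbol string, and the sets $\mathcal A(\mathcal H)$ partition the space of $\Gamma$ into at most $e^\beta$ parts. This has two consequences:

- given these fixed data and $\mathcal H$, the law of $\Gamma$ is $\pi(\cdot\mid\mathcal A(\mathcal H))$;
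- $\pi(\mathcal A(\mathcal H))\ge e^{-\beta-p}$, except with probability $e^{-p}$.

Apply Lemma 5.1 to $\mathcal A(\mathcal H)$. Except with negligible probability, $\Gamma$ lies in a cell $\mathcal C$. The subspaces $\mathcal O_j$ of this cell are functions of $\mathcal H$ and $\Gamma$ alone. Their dimension is at most $m=\Theta(k\ell\log n)$.

The vector $v^i$ is independent of $\mathcal H$, $\Gamma$ and all $U_j$. The matrix $P_{\mathcal O_j}W_{j-1}\cdots W_1$ has rank at most $m$, and on $\mathcal G$ its norm is at most $3^\ell$. Apply (F2) to the projector onto its row space. Except with negligible probability, on $\mathcal G$,

$$\|P_{\mathcal O_j}u_{j-1}\|\le3^\ell\sqrt{8m/r}.\tag{16}$$

*Step 2: the current stage.* Condition on the fixed data above, on $\mathcal H$, and on $\Gamma\in\mathcal C$. Then $\mathcal Z_j$ is determined by the $T_0$ symbols of stage $i$. It therefore takes at most $n^{14T_0}\le e^{\vartheta^2p/16}$ values, each of dimension at most $r$.

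For each value, take $\frac14$-nets of the unit spheres of $\mathcal Z_j$ and $\mathcal O_j^\perp$. They give at most $9^{2r}\le e^{\vartheta^2p/16}$ pairs. By (15) and a union bound, except with the negligible probability $e^{-\vartheta^2p/8}$,

$$\|P_{\mathcal Z_j}\Gamma_jP_{\mathcal O_j^\perp}\|\le2\vartheta\sqrt{p/r}.\tag{17}$$

*Step 3: contraction through the layers.* For $1\le j\le\ell$, let $\mathcal R_{j-1}\subset\mathbf R^r$ be the row space of the matrix in (17). Let $\mathcal R_\ell$ be the span of the blocks $y_\ell$ of the points visible by stage $i$. Each $\mathcal R_j$ has dimension at most $3N+k$. Put $a_j=\|P_{\mathcal R_j}u_j\|$.

Fix $j\ge1$ and condition on all the random data except $U_j$. This fixes $w=\Gamma_ju_{j-1}$, and $u_j=U_j^\top w$. Consider the procedure that performs the simulated run to the end of stage $i$ and then multiplies a basis of $\mathcal R_j$ by $U_j$.

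The subspace $\mathcal R_j$ is determined by $\Gamma$ and the revealed information. So this procedure accesses $U_j$ only through its extended oracle. It makes at most $K=\lceil10(N+k+\log n)\rceil<r$ calls. The added products put $\mathcal R_j$ inside $\mathcal S_j$ and leave $\mathcal Z_j$ unchanged. By Lemma 2.1, except with negligible probability,

$$a_j\le4\sqrt{r/p}\,\|P_{\mathcal Z_j}\Gamma_ju_{j-1}\|+4\sqrt{K/p}\,\|\Gamma_ju_{j-1}\|.$$

In the first term, split $u_{j-1}$ along $\mathcal O_j$ and $\mathcal O_j^\perp$. The matrix in (17) acts only on the component of $u_{j-1}$ in its row space $\mathcal R_{j-1}$. Thus (16), (17) and Proposition 3.2(a) give

$$a_j\le8\vartheta\,a_{j-1}+\omega,\qquad\omega=12\cdot3^\ell\sqrt{8m/r}+24\sqrt{K/r}.$$

Since $a_0\le2$, we obtain $a_\ell\le2(8\vartheta)^\ell+2\omega$.

It remains to compare this with $\delta/(4R)=1/(560\,\ell k^{3/2})$. From $k\le81^\ell$ we get $\ell k^{3/2}\le1458^\ell$. With $\vartheta=10^{-8}$, this yields $2(8\vartheta)^\ell\le\delta/(8R)$. From $3^\ell\le3k^{1/4}$ and $\ell^4\le C\sqrt k$ we get

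$$\omega^2\ell^2k^3\le C\,\frac{k^5\log n+k^4N}d.$$

By (7), $2\omega\le\delta/(8R)$ when $C_0$ is large enough. Hence $Ra_\ell\le\delta/4$, which proves (9). □

### 5.4 Proof of Proposition 4.2

*Proof.* (a) We use the symmetry of the difference as in [15]. For fixed $\xi$, the function $\Delta$ is odd, and

$$\nabla\Delta(v)=\tfrac12\big(\nabla F(w+\mu v,\xi)+\nabla F(w-\mu v,\xi)\big)-q.$$

Hence $\mathsf E\|\nabla\Delta\|^2\le\sigma^2+2\nu^2+2\|\nabla f(w)-q\|^2$. The Gaussian Poincaré inequality gives $\mathsf E\Delta^2\le\mathsf E\|\nabla\Delta\|^2$.

Gaussian integration by parts gives $\mathsf E[q+\Delta v]=\mathsf E\nabla f(w+\mu v)$, which is within $\nu$ of $\nabla f(w)$. It also gives

$$\mathsf E[\Delta^2\|Pv\|^2]=\operatorname{rank}(P)\,\mathsf E\Delta^2+2\mathsf E[\Delta\langle\nabla\Delta,Pv\rangle]\le d\,\mathsf E\Delta^2+\tfrac12\mathsf E[\Delta^2\|Pv\|^2]+2\mathsf E\|\nabla\Delta\|^2.$$

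(To ensure finiteness, apply this first to truncations of $\Delta$.) Thus $\mathsf E[\Delta^2\|Pv\|^2]\le6d\,\mathsf E\|\nabla\Delta\|^2$. Averaging $b$ copies proves (a).

(b) Draw $u$ uniformly from $[-1,1]^n$. Let $u^{i,\pm}$ be $u$ with its $i$-th coordinate replaced by $\pm1$, and set

$$q_i(x)=\frac{F(x+\mu u^{i,+},\xi)-F(x+\mu u^{i,-},\xi)}{2\mu}.$$

This is the average of $\partial_iF(x+\mu u,\xi)$ over $u_i$. By Jensen's inequality,

$$\mathsf E\|q(x)-\nabla f(x)\|^2\le\mathsf E\|\nabla F(x+\mu u,\xi)-\nabla f(x)\|^2\le\sigma^2+\nu^2.$$

(c) Let $l$ be the linearization of $f$ at $w$, and put $s=B(z^+-z)$. Since $By^+=w+\tau s$,

$$f(By^+)\le(1-\tau-\theta)\,l(By)+\theta\,l(B\tilde y)+\tau\,l(Bz^+)+\tfrac12L\tau^2\|s\|^2.$$

The optimality of $z^+$ gives

$$l(Bz^+)+g(z^+)\le l(x^*)+g(y^*)+\langle\eta,x^*-Bz^+\rangle+L\tau\big(\|Bz-x^*\|^2-\|Bz^+-x^*\|^2-\|s\|^2\big).$$

Because $s$ lies in the range of $B$,

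$$\tau\langle\eta,x^*-Bz^+\rangle\le\tau\langle\eta,x^*-Bz\rangle+\frac{\|P\eta\|^2}{2L}+\tfrac12L\tau^2\|s\|^2.$$

Combine these three inequalities with the convexity of $g$. Then apply

$$l(x)\le f(x)-\frac1{2L}\|\nabla f(x)-\nabla f(w)\|^2$$

at $x^*$, $B\tilde y$ and $By$, dropping the last term at $By$. This yields (12). □

## References

[1] V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. *arXiv:2609.35946*, 2026.

[2] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[4] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

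[5] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. *arXiv:2610.00345*, 2026.

[6] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

[7] X. Gao, B. Jiang, and S. Zhang. On the information-adaptive variants of the ADMM: an iteration complexity perspective. Manuscript, November 2014.

[8] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

[9] F. Hanzely, D. Kovalev, and P. Richtárik. Variance reduced coordinate descent with acceleration: new method with a surprising application to finite-sum problems. *arXiv:2002.04670*, 2020.

[10] A. Ivanova, E. Vorontsova, D. Pasechnyuk, A. Gasnikov, P. Dvurechensky, D. Dvinskikh, and A. Tyurin. Oracle complexity separation in convex optimization. *arXiv:2002.02706*, 2020.

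[11] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. *arXiv:2607.13335*, 2026.

[12] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159, 2016.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

[14] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

[15] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18, 2017.

[16] C. Song, Y. Jiang, and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. In *NeurIPS*, 2020.

[17] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *arXiv:1605.08003*, 2016.

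[18] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. *arXiv:2607.16558*, 2026.
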